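# A Dichotomy for Estimating *A Posteriori* Probabilities with Slightly Insufficient Networks, Under the Planted CSP Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which activation functions allow *a posteriori* class probabilities to be estimated in polynomial time when the input distribution is arbitrary and the network is slightly insufficient. The network is an affine layer of fixed width followed by any fixed continuous map into the probability simplex, which may contain further layers. It is slightly insufficient if, for some weights, both the mean error of its probabilities and the mean excess of its linear outputs over a fixed range are small. The answer is one condition: the activation must *separate means*, so that whenever the class depends on the linear outputs, their class-conditional means differ. If it does, a rule that does not know the activation reaches any fixed accuracy, once the insufficiency is small enough, from a number of samples linear in the input dimension. If it does not, some fixed accuracy is out of reach in polynomial time, however small the allowed insufficiency and whatever the form of the estimate. This converse assumes the planted constraint satisfaction (CSP) hypothesis of Feldman, Perkins, and Vempala, and is unconditional for statistical query algorithms. With two classes, the networks that separate means are exactly the single neurons with a monotone nonlinearity.**

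***Index Terms*—Activation functions, computational complexity, neural networks, probability estimation.**

## I. Introduction

"MONOTONE" comes from a Greek word for a voice that stays on one pitch. In the theory of learning it names an assumption that is made so routinely that it is easily taken for a convenience of the proofs. This paper asks how much of that assumption is needed.

Cid-Sueiro, Arribas, Urbán-Muñoz, and Figueiras-Vidal [1] characterized the cost functions that are minimized by the *a posteriori* probabilities, which they called strict sense Bayesian (SSB). They also showed that the delta rule

$$\mathbf w_i\leftarrow\mathbf w_i+\rho\,(d_i-y_i)\,\mathbf x \tag{1}$$

minimizes an SSB cost for every increasing nonlinearity and, with several outputs, for nondegenerate gradients of convex potentials (see also the matching losses of [2]). The rule does not have to know the nonlinearity. Two questions were raised there: whether rules with this property exist for more general classifiers, and what happens when the network cannot represent the true probabilities exactly.

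Later work has extended the positive side. Unknown monotone nonlinearities can be learned together with the weights [3], [4], and monotone maps without a potential can be handled through variational inequalities [5]. Gollakota *et al.* [6] treat an unknown monotone Lipschitz neuron that fits the data only approximately, assuming bounded weights and bounded second moments of the inputs. These are all sufficient conditions. Globus-Harris *et al.* [7] give an exact condition for the success of one method, multicalibration, which leaves open what other methods can do.

On the negative side, and under average-case assumptions, halfspaces with a small fraction of arbitrary errors are hard to learn [8], and so are networks with a growing number of hidden units [9]. Characterizations in terms of class-conditional moments, an idea that goes back to inverse regression [10], are available for Gaussian inputs [11]. To our knowledge, no necessary and sufficient condition for polynomial-time estimation was known for general activations and arbitrary inputs.

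We give such a condition for slightly insufficient networks. Its sufficiency follows by adapting known boosting arguments. Its necessity is the main contribution, and it holds under a published hardness conjecture [12]. The number of classes and the width of the first layer are fixed throughout, while the input dimension grows.

Section II formulates the problem, and Section III states the two halves of the characterization. Section IV presents the fact about polynomials on which the converse rests. Section V applies the results to single-layer and multilayer networks. Section VI discusses their scope, and Section VII concludes. The longer proofs are in the appendixes.

## II. Problem Formulation

A *problem* is a joint distribution of an observation $\mathbf x\in\mathbb R^N$ and a class in $\{1,\dots,L\}$, coded as a unit vector $\mathbf d$. The *a posteriori* probability vector $\mathbf p(\mathbf x)=E\{\mathbf d|\mathbf x\}$ lies in the probability simplex $S$. A network computes

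$$\mathbf y=\mathbf h(\mathbf o),\qquad \mathbf o=\mathbf W\mathbf x+\mathbf b\in\mathbb R^k \tag{2}$$

where the *activation* $\mathbf h:\mathbb R^k\to S$ is continuous. For a multilayer network, $\mathbf h$ stands for everything after the first affine map. Unmarked norms are Euclidean, and $t_+=\max(t,0)$.

*Definition 1—Fit:* A problem has a $(B,\eta)$ *fit* if there are $\mathbf W$ and $\mathbf b$ such that

$$E\|\mathbf p(\mathbf x)-\mathbf h(\mathbf o)\|_1\le\eta,\qquad E(\|\mathbf o\|-B)_+\le\eta. \tag{3}$$

We call the second quantity the *overload*. Nothing else is assumed about the inputs or the weights. Section V-C relates (3) to the mean divergence used in [1] for insufficient networks.

*Definition 2—Tractable Activation:* The activation $\mathbf h$ is *tractable* if, for all $B,\epsilon>0$, there are $\eta>0$ and a polynomial-time algorithm with the following property. Given independent samples from any problem with a $(B,\eta)$ fit, it returns, with probability at least $3/4$, a function $\mathbf f:\mathbb R^N\to S$ with

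$$E\|\mathbf p(\mathbf x)-\mathbf f(\mathbf x)\|_1\le\epsilon. \tag{4}$$

Time is measured in terms of $N$ and the bit length of an observation. The polynomial may depend on $\mathbf h$, $B$, and $\epsilon$. The estimate $\mathbf f$ must be computable in polynomial time, but it need not have the form (2).

*Definition 3—Mean Separation:* The activation $\mathbf h$ is *mean separating* (MS) if, for every finitely supported random vector $\mathbf o$,

$$\operatorname{Cov}\{\mathbf h(\mathbf o),\mathbf o\}=\mathbf 0\quad\Longrightarrow\quad \mathbf h(\mathbf o)\text{ is almost surely constant.} \tag{5}$$

If the class is drawn from $\mathbf h(\mathbf o)$, the left side of (5) says that $\mathbf o$ has the same mean in all classes that occur.

The hardness assumption concerns random clauses. A *clause* is an ordered list of $\ell$ distinct variables out of $n$, each with a sign. An assignment $\sigma\in\{\pm1\}^n$ gives these signed variables a vector of values $z\in\{\pm1\}^\ell$. Let $Q$ be a distribution on $\{\pm1\}^\ell$. A *$Q$-planted* clause has uniformly chosen variables, and signs chosen so that $z$ has law $Q$ independently of the variables. We call $Q$ *$m$-wise uniform* if every nonconstant multilinear monomial of degree at most $m$ has mean zero under $Q$. We write $Q^\delta$ for the mixture of $Q$, with weight $1-\delta$, and the uniform law.

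*Hypothesis 1—Planted CSP:* There is $\kappa>0$ such that the following holds for every sufficiently large $m$, every $m$-wise uniform $Q$, and every $\delta\in(0,1)$. No randomized polynomial-time algorithm that receives $n^{\kappa m}$ independent clauses distinguishes uniform clauses from $Q^\delta$-planted ones, for all $\sigma$ and all large $n$, with success probability $2/3$.

This is a weak form of [12, Conjecture 1.5], which gives every $\kappa<1/2$.

A *statistical query* (SQ) algorithm sees only expectations of $[0,1]$-valued functions of its choice, each up to an additive tolerance. We use the following consequence of [12, Theorem 1.2]. If $Q$ is $m$-wise uniform, polynomially many queries of tolerance $n^{-m/2}$ cannot distinguish uniform from $Q$-planted clauses with probability $2/3$.

## III. General Conditions on the Activation

### A. A Universal Rule

The following rule has one integer parameter $M$. It grows a tree of threshold units, starting from the single cell $\mathbb R^N$. Let $\hat E$ denote the sample mean. Each of $T=M^4$ rounds performs three steps in every current cell $C$.

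1) Compute the mean $\mathbf y_C$ of the targets in $C$ (any point of $S$ if there are none).

2) Solve the linear programs

$$V_C=\max_{i}\ \max_{u\text{ affine}}\ \hat E\big\{1_C\big[(d_i-y_{C,i})\,u(\mathbf x)-(|u(\mathbf x)|-M)_+\big]\big\}. \tag{6}$$

3) For the maximizing $i$ and $u$, split $C$ by the test $u(\mathbf x)>\tau$, choosing $\tau$ to maximize $\hat E\{1_C1_{u>\tau}(d_i-y_{C,i})\}$.

The output is $\mathbf f=\sum_C\mathbf y_C1_C$, taken from the round with the smallest $\sum_CV_C$.

Note that subgradient ascent on (6) is rule (1) for a single neuron with a monotone three-level nonlinearity, using the residual as its target. No step refers to $\mathbf h$.

*Theorem 1:* For each $M$ there is $C_M$ such that the rule, run on $C_MN$ samples, takes polynomial time and has the following property. If $\mathbf h$ is MS and $B,\epsilon>0$, there is $K=K(\mathbf h,B,\epsilon)$ such that, for every $M\ge B+1$ and every problem with a $(B,\eta)$ fit,

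$$E\|\mathbf p-\mathbf f\|_1\le\epsilon+K(\eta+1/M) \tag{7}$$

with probability at least $3/4$. In particular, every MS activation is tractable.

*Proof:* See Appendix A. ■

The argument combines top-down boosting [13] with the use of conditional correlations made in [7] and [14].

### B. The Converse

*Theorem 2:* Let $\mathbf h$ be continuous and not MS. There are $B,\epsilon>0$ such that, for every $\eta>0$, the following statements hold for the problems with inputs in $\{0,\pm1\}^N$ that have a $(B,\eta)$ fit.

1) Under Hypothesis 1, no polynomial-time algorithm attains (4) with probability $3/4$ on all of them.

2) Unconditionally, no SQ algorithm does so with polynomially many queries of inverse polynomial tolerance.

*Proof:* See Appendix C. ■

*Corollary 1:* Under Hypothesis 1, a continuous activation is tractable iff it is MS.

Thus, under the hypothesis, there are no intermediate cases. If some algorithm designed for $\mathbf h$ succeeds with polynomially many samples, then one fixed rule succeeds with linearly many, without knowing $\mathbf h$.

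## IV. Polynomials with Hidden Magnitude

To prove Theorem 2 we take products of signed variables as network inputs, as in [8]. Then $\mathbf o$ can be any polynomial of degree $t$ in the hidden vector $z$, and $N$ is of order $n^t$. To defeat every polynomial running time, the classes must have $ct$-wise uniform laws for an arbitrarily large constant $c$.

The difficulty lies in the overload. A polynomial obtained by interpolation can behave as desired on most points, but it is then very large on the others. Here the exceptional points must be negligible in mean absolute value. The next theorem provides what is needed.

For even $r$, let $g(z)$ be half the sum of the coordinates of $z\in\{\pm1\}^r$. On $s$ such blocks define

$$G(z_1,\dots,z_s)=\prod_{l=1}^sg(z_l). \tag{8}$$

Expectations in this section are under the uniform law.

*Theorem 3:* For every positive integer $c$ there are an even $r$ and a $\beta>0$ such that, for all large $s$, there exist $R>0$ and functions $\theta,\phi$ on $\{\pm1\}^{rs}$ with the following properties.

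1) $0\le\theta\le1$, and $\theta=0$ unless $|G|=R$.

2) $R\,E\{\theta\}\ge s^{-r}E|G|$.

3) $|\phi|\le e^{-\beta s}$, and $E\{(\theta-\phi)P\}=0$ for every polynomial $P$ of degree at most $cs$.

*Proof:* See Appendix B. ■

Consequently, $1+e^{\beta s}(\theta-\phi)$ is the density of a $cs$-wise uniform law. Under this law the mean of $|G|$ is exponentially larger than under the uniform one, although $G$ has degree only $s$. Moreover, almost all of that mean comes from a single value of $|G|$.

The reason is a sum over scales. If the points are weighted by $|G|$, a fraction of order $1/K$ of the factors has size about $\sqrt{r/K}$. A polynomial needs degree of order $K$ in a block to resolve that size. Each scale therefore costs a total degree proportional to $s$, whatever $K$ is. Different scales involve different factors, so their costs add, and the number of scales grows with $r$. The addition is proved by multiplying dual witnesses, a standard device in the study of approximate degree [15].

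## V. Single-Layer and Multilayer Networks

### A. Binary Classifiers

With two classes, the monotonicity used in [1, Proposition 2] is necessary as well as sufficient for mean separation.

*Theorem 4:* For $L=2$, a continuous $\mathbf h$ is MS iff $h_1(\mathbf o)=\varphi(\mathbf a^T\mathbf o)$ for some vector $\mathbf a$ and some monotone function $\varphi$.

*Proof:* If $\varphi$ is monotone, $\varphi(\mathbf a^T\mathbf o)$ is uncorrelated with $\mathbf a^T\mathbf o$ only when it is constant. This gives sufficiency.

Now let $\mathbf h$ be MS and nonconstant, and take $y$ strictly between $\inf h_1$ and $\sup h_1$. We claim that $\{h_1>y\}$ and $\{h_1<y\}$ have disjoint convex hulls. Otherwise, a convex combination of points of the first set equals one of points of the second. Divide the coefficient of each point $\mathbf o$ by $|h_1(\mathbf o)-y|$ and normalize. The resulting law has $E\{h_1-y\}=0$ and $E\{(h_1-y)\mathbf o\}=\mathbf 0$, contrary to (5).

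The two hulls are open, so they lie on opposite open sides of a hyperplane, on which $h_1=y$. Hyperplanes for different values of $y$ are disjoint, and hence have a common normal $\mathbf a$. Any two points with different values of $h_1$ are separated by one of them. Therefore $h_1=\varphi(\mathbf a^T\mathbf o)$. If $\varphi$ were not monotone, there would be three collinear points whose middle value is above both of the others or below both. This contradicts the claim. ■

### B. Multioutput Networks

With more classes, mean separation is a monotonicity condition whose frame of reference may change with the output.

*Proposition 1:* The activation $\mathbf h$ is MS iff, for every $\mathbf y\in S$ and every finite set $F$ on which $\mathbf h\ne\mathbf y$, there are a matrix $\mathbf A$ and a vector $\mathbf a$ such that

$$(\mathbf h(\mathbf o)-\mathbf y)^T(\mathbf A\mathbf o+\mathbf a)>0,\qquad \mathbf o\in F. \tag{9}$$

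*Proof:* By Gordan's theorem of the alternative, (9) has no solution iff some convex combination of the matrices $(\mathbf h(\mathbf o)-\mathbf y)(1,\mathbf o^T)$, $\mathbf o\in F$, vanishes. Such a combination violates (5). Conversely, a violation of (5) gives one by taking $\mathbf y=E\{\mathbf h(\mathbf o)\}$ and discarding the points where $\mathbf h=\mathbf y$. ■

*Proposition 2:* Let $k=L$. If $(\mathbf h(\mathbf o)-\mathbf h(\mathbf o'))^T(\mathbf o-\mathbf o')>0$ whenever $\mathbf h(\mathbf o)\ne\mathbf h(\mathbf o')$, then $\mathbf h$ is MS. This includes all activations that are gradients of convex potentials, and hence those of [1, Theorem 5].

*Proof:* For independent copies $\mathbf o,\mathbf o'$, the mean of this product is $2\operatorname{tr}\operatorname{Cov}\{\mathbf h(\mathbf o),\mathbf o\}$, which proves (5). If $\mathbf h=\nabla\Phi$ with $\Phi$ convex, the product is a sum of two Bregman divergences. When it vanishes, $\mathbf o$ minimizes $\mathbf v\mapsto\Phi(\mathbf v)-\mathbf h(\mathbf o')^T\mathbf v$, so $\mathbf h(\mathbf o)=\mathbf h(\mathbf o')$. ■

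Invertibility is not enough once there are three classes. Let $\mathbf u_1,\mathbf u_2,\mathbf u_3$ be unit vectors in the plane at angles of $120^\circ$. Take $h_i(\mathbf o)$ proportional to $\exp(\mathbf u_i^T\mathbf o^\dagger)$, where $\mathbf o^\dagger$ is $\mathbf o$ rotated by $\pi(\|\mathbf o\|^2-4)/3$. This is a diffeomorphism onto the interior of $S$. Let $\bar{\mathbf p}$ be uniform and $\mathbf e_j$ the $j$th unit vector. For some $a,a'>0$,

$$\mathbf h(\mathbf u_j)-\bar{\mathbf p}=-a(\mathbf e_j-\bar{\mathbf p}),\qquad \mathbf h(2\mathbf u_j)-\bar{\mathbf p}=a'(\mathbf e_j-\bar{\mathbf p}).$$

Weights proportional to $2a'$ on each $\mathbf u_j$ and to $a$ on each $2\mathbf u_j$ violate (5).

### C. Cross Entropy

For the usual networks the converse can be stated without Definition 1. Let $D$ be the Kullback–Leibler divergence. Then $E\{D(\mathbf p,\mathbf y)\}$ is the excess of the cross entropy over its Bayes value.

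*Corollary 2:* Assume Hypothesis 1. Let $\mathbf h$ be a Lipschitz map followed by a softmax, and suppose that it is not MS. There is $\epsilon'>0$ such that, for every $\eta'>0$, no polynomial-time algorithm attains $E\{D(\mathbf p,\mathbf f)\}\le\epsilon'$ with probability $3/4$ on all problems for which some weights attain $E\{D(\mathbf p,\mathbf h(\mathbf o))\}\le\eta'$.

*Proof:* Take $B,\epsilon$ from Theorem 2, and write $\mathbf y=\mathbf h(\mathbf o)$. For $\|\mathbf o\|\le B+1$ the outputs are bounded away from zero, so

$$D\le\sum_i(p_i-y_i)^2/y_i\le K\|\mathbf p-\mathbf y\|_1.$$

For $\|\mathbf o\|>B+1$, the Lipschitz property gives $D\le\max_i\log(1/y_i)\le K(\|\mathbf o\|-B)$. Here $K$ depends only on $\mathbf h$ and $B$. A $(B,\eta)$ fit therefore has mean divergence at most $2K\eta$. By Pinsker's inequality, $E\{D(\mathbf p,\mathbf f)\}\le\epsilon^2/2$ implies (4). ■

The corollary applies, for example, to a logistic output unit fed by two rectifiers that compute $|o|=o_++(-o)_+$.

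For a plain logistic neuron the comparison also runs the other way. If the true log-odds lie in $[-B+1,B-1]$, then $D\ge c_B(|o|-B)_+$ for some $c_B>0$, by convexity in $o$. Together with Pinsker's inequality, this shows that a small mean divergence gives a $(B,\eta)$ fit with small $\eta$. In that case Definition 1 is equivalent to the notion of near sufficiency in [1, Sec. V-B].

## VI. Discussion

The overload condition lies between two situations that behave differently. If $\mathbf o$ never leaves a fixed ball, any continuous $\mathbf h$ can be approximated there by a polynomial. Regression on monomials then reaches any fixed accuracy in polynomial time (compare [16]). If rare errors may be arbitrarily large at no charge, even a threshold unit is hard to learn [8]. Definition 1 charges such errors linearly, as the cross entropy does, and then the shape of the activation decides the matter.

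The results also address the question in [1] about more general classifiers. A rule independent of the activation exists for the whole MS class. Under Hypothesis 1, no efficient rule covers any larger class in the sense of Definition 2, even if all layers after the first are given to it.

Several limitations should be kept in mind. The hard distributions are constructed for the purpose, so the results show that guarantees outside the MS class need further assumptions, not that training fails on typical data. The constants are very large, and we have not optimized their dependence on the accuracy. The rule returns a tree of threshold units rather than the weights in (2). Finally, Theorem 2 concerns every positive $\eta$, and says nothing about exact fits or about overload measured in mean square.

## VII. Conclusions

We have shown that mean separation suffices for efficient estimation of *a posteriori* probabilities with slightly insufficient networks of fixed width. It is also necessary, under the planted CSP hypothesis for general algorithms and unconditionally for statistical queries. In binary problems it singles out the monotone neuron. In multiclass problems it includes the gradients of convex potentials but excludes some smooth invertible activations. It remains to be seen whether the converse follows from a lattice assumption, and what replaces mean separation when the overload is charged quadratically.

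## Appendix A
## Proof of Theorem 1

For fixed $M$, the rule solves a bounded number of linear programs, so it runs in polynomial time.

*1) Some round has small values.* Let $e=d_i-y_{C,i}$, and let $\bar u$ be $u$ clipped to $[-M,M]$. Since $|e|\le1$,

$$e\bar u\ge eu-(|u|-M)_+,\qquad \bar u=-M+\int_{-M}^M1_{u>\tau}\,d\tau.$$

Also $\hat E\{1_Ce\}=0$. The chosen subcell $C'$ therefore satisfies $\hat E\{1_{C'}e\}\ge V_C/(2M)$. The split reduces the empirical quadratic cost by at least $V_C^2/(4M^2\hat E\{1_C\})$.

By the Cauchy–Schwarz inequality, a round reduces that cost by at least $(\sum_CV_C)^2/(4M^2)$. The initial cost is at most one, so the selected round has

$$\sum_CV_C\le2/M. \tag{10}$$

*2) A quantitative form of (5).* Put $B'=B+1$. For a finite measure $\lambda$ on the ball of radius $B'$ and $\mathbf y\in S$, let

$$\Delta(\lambda,\mathbf y)=\max_{i,\ 0\le j\le k}\Big|\int(h_i(\mathbf o)-y_i)\,o_j\,d\lambda\Big|$$

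with the convention $o_0=1$. There is $\gamma>0$ such that, for probability measures, $\Delta\le\gamma$ implies $\int\|\mathbf h-\mathbf y\|_1d\lambda\le\epsilon$. Otherwise, weak compactness would give a pair with $\Delta=0$ and integral at least $\epsilon$. By Carathéodory's theorem, a finitely supported law has the same values of these finitely many integrals, which contradicts (5).

Since $\|\mathbf h-\mathbf y\|_1\le2$, every finite measure of mass $|\lambda|$ satisfies

$$\int\|\mathbf h-\mathbf y\|_1\,d\lambda\le\epsilon|\lambda|+2\Delta(\lambda,\mathbf y)/\gamma. \tag{11}$$

*3) Sampling errors.* Let $\mathbf o$ satisfy (3), and let $\tilde{\mathbf o}$ be its projection on the ball of radius $B'$. By Markov's inequality they differ with probability at most $\eta$. Hence

$$E\|\mathbf o-\tilde{\mathbf o}\|\le\eta,\qquad E\|\mathbf p-\mathbf h(\tilde{\mathbf o})\|_1\le3\eta.$$

Cells are intersections of at most $T$ halfspaces, a family of VC dimension $O(NT\log T)$. Define

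$$Z=\sum_{i,j}\sup_C\big|(\hat E-E)\{1_Cd_i\tilde o_j\}\big|$$

with the supremum over that family. The standard $O(\sqrt{\mathrm{VC}/n})$ bound on mean uniform deviations for $n$ samples gives $E\{Z\}\le L(k+1)B'2^{-T}/M$, for a suitable $C_M$. With probability at least $3/4$, both $Z\le8E\{Z\}$ and $\hat E\|\mathbf o-\tilde{\mathbf o}\|\le8\eta$. We assume these two inequalities.

*4) Conclusion.* The functions $u=\pm o_j$, $0\le j\le k$, are admissible in (6). Since $M\ge B'$,

$$\big|\hat E\{1_C(d_i-y_{C,i})\tilde o_j\}\big|\le V_C+2\hat E\{1_C\|\mathbf o-\tilde{\mathbf o}\|\}.$$

Replacing $\hat E$ by $E$ on the left costs at most $2Z$. Then replacing $d_i$ by $h_i(\tilde{\mathbf o})$ costs at most $B'E\{1_C\|\mathbf p-\mathbf h(\tilde{\mathbf o})\|_1\}$. Let $\lambda_C$ be the unnormalized law of $\tilde{\mathbf o}$ on $C$. There are at most $2^T$ cells, so (10) gives

$$\sum_C\Delta(\lambda_C,\mathbf y_C)\le2/M+16\eta+2^{T+1}Z+3B'\eta.$$

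Summing (11) over the cells and adding $3\eta$ proves (7). ■

## Appendix B
## Proof of Theorem 3

Set

$$H=2^{24},\quad \rho=4/H,\quad J=64H^4c,\quad r=64H^44^J.$$

For $1\le j\le J$, put $K_j=4^j$ and $Y_j=2^{J-j}$, so that $r=64H^4K_jY_j^2$.

Let $\nu$ be the law of $|g|$, and let $\bar g\le\sqrt r/2$ be its mean. The central binomial probability is at least $(2r)^{-1/2}$. For $1\le l\le r/4$ we have $\log\frac{r/2+l}{r/2-l+1}\le4(2l-1)/r$. Therefore

$$\nu(b)\ge r^{-1/2}e^{-4b^2/r},\qquad1\le b\le r/4. \tag{12}$$

Both $\theta$ and $\phi$ will depend only on the magnitudes $b_l=|g(z_l)|$. By symmetrization, the conditional mean of a polynomial given all the $g(z_l)$ is a polynomial in them of no larger degree. Averaging over their signs removes the odd powers. It is thus enough to prove orthogonality, under $\nu^{\otimes s}$, to the monomials $\prod_lb_l^{2e_l}$ with $\sum_l2e_l\le cs$.

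*1) Replacing one magnitude.* Fix $j$ and write $K=K_j$. Consider the nodes $u_0=H^{-4}$ and $u_i=(2i-1)^2$, $1\le i\le K$. Let $w_0,\dots,w_K$ be their Lagrange weights for evaluation at $u_*=H^{-2}$. Then

$$0<w_0=\prod_{i=1}^K\frac{u_i-u_*}{u_i-u_0}<1.$$

For $i\ge1$, using $u_l-u_i=4(l-i)(l+i-1)$,

$$\begin{aligned}|w_i|&\le\frac{u_*}{u_i}\prod_{\substack{1\le l\le K\\ l\ne i}}\frac{u_l}{|u_l-u_i|}
=\frac{H^{-2}}{(2i-1)^3}\prod_{l=2}^K\frac{u_l}{u_l-1}\prod_{l=1}^{i-1}\frac{K-l}{K+l}\\
&\le\frac{2\,e^{-i(i-1)/K}}{H^2(2i-1)^3}.\end{aligned} \tag{13}$$

The last step uses $\sum_{l\ge2}1/(u_l-1)=1/4$ and $(K-l)/(K+l)\le e^{-2l/K}$.

For integers $v$ with $Y_j\le v<2Y_j$, define a linear operator on point masses by

$$U_j\delta_{Hv}=w_0\delta_v+\sum_{i=1}^{K_j}w_i\,\delta_{H^2(2i-1)v}. \tag{14}$$

Interpolation in the variable $u=(b/(H^2v))^2$ shows that $U_j$ preserves the integral of $b^{2e}$ for $0\le e\le K_j$. Let $|U_j|$ be the operator with weights $|w_i|$. By (13),

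$$\int b\;d(|U_j|\delta_{Hv})\le v\Big(1+2\sum_{i\ge1}(2i-1)^{-2}\Big)\le4v=\rho\,Hv. \tag{15}$$

Thus the replacement keeps the low even moments and shrinks the mean magnitude.

*2) All the scales fit under $\nu$.* Define

$$\alpha_j=\frac1{H\sqrt r}\sum_{Y_j\le v<2Y_j}\delta_{Hv},\qquad \alpha_{j'}=\rho^{-1}|U_j|\alpha_j.$$

We claim that $\sum_j(\alpha_j+\alpha_{j'})\le\nu$. The ranges of $v$ for different $j$ are disjoint, and all atoms lie in $[1,r/4]$. At an atom $b=Hv$ or $b=v$, we have $4b^2/r\le1/16$. At an atom $b=H^2(2i-1)v$,

$$4b^2/r\le\frac{(2i-1)^2}{4K_j}\le\frac{i(i-1)}{K_j}+\frac1{16}.$$

A given $b$ occurs at most once as $Hv$, at most once as $v$, and at most once as $H^2(2i-1)v$ for each $i$. By (12) and (13), its total mass is at most

$$e^{1/16}\Big(\frac1H+\frac14+\frac1{2H^2}\sum_{i\ge1}(2i-1)^{-3}\Big)\nu(b)<\nu(b).$$

This proves the claim. Let $\alpha_0\ge0$ be the remainder of $\nu$.

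For each letter $a\in\{0,1,1',\dots,J,J'\}$, put $\varepsilon_a=\bar g^{-1}\int b\,d\alpha_a$. These numbers sum to one. From (15) and the definition of $\alpha_j$,

$$\varepsilon_{j'}\le\varepsilon_j,\qquad \varepsilon_j\ge\frac{2Y_j^2}{r}=\frac1{32H^4K_j}. \tag{16}$$

*3) Definition of $\theta$.* For a word $\omega$ of $s$ letters, let $\nu_\omega=\bigotimes_l\alpha_{\omega_l}$. Then

$$\sum_\omega\nu_\omega=\nu^{\otimes s},\qquad \int\prod_lb_l\;d\nu_\omega=E|G|\prod_l\varepsilon_{\omega_l}.$$

Let $n_a$ count the letter $a$ in $\omega$. Let $\Omega$ be the set of words with $n_j\ge\varepsilon_js/2$ and $n_{j'}\le2\varepsilon_js$ for all $j$. By the law of large numbers, the words in $\Omega$ carry at least half of $E|G|$ when $s$ is large.

The product $\prod_lb_l$ takes at most $(s+1)^{r/2}$ values. Let $R$ be the value that carries the largest part of that half. Let $\mu_\omega$ be the restriction of $\nu_\omega$ to $\{\prod_lb_l=R\}$, and define $\theta$ by

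$$\theta\,\nu^{\otimes s}=\sum_{\omega\in\Omega}\mu_\omega.$$

Properties 1) and 2) follow for large $s$.

*4) Definition of $\phi$ and orthogonality.* Fix $\omega\in\Omega$, and let $I_j$ be the set of positions of the letter $j$. A set in a superscript indicates the positions on which an operator acts. Put

$$C_j=\sum_{F\subseteq I_j,\ |F|<n_j/2}(1-U_j)^F\,U_j^{I_j\setminus F}. \tag{17}$$

The sum over all subsets $F$ is the identity, so $1-C_j$ is the same sum over $|F|\ge n_j/2$. Define $\phi$ by

$$(\theta-\phi)\,\nu^{\otimes s}=\sum_{\omega\in\Omega}\ \prod_{j=1}^J(1-C_j)\,\mu_\omega \tag{18}$$

where the operators depend on $\omega$.

Expand (18) into terms, and each $\mu_\omega$ into point masses. A term integrates $\prod_lb_l^{2e_l}$ to zero unless $e_l>K_j$ at every position where $1-U_j$ acts. For each $j$ there are at least $n_j/2$ such positions. By (16), a monomial with nonzero integral has degree greater than

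$$\sum_jK_jn_j\ge\frac{Js}{64H^4}=cs.$$

This proves the orthogonality in 3).

*5) Size of $\phi$.* Let $|C_j|$ be (17) with $U_j$ replaced by $|U_j|$ and $1-U_j$ by $1+|U_j|$. Since $\mu_\omega\le\nu_\omega$,

$$|\phi|\,\nu^{\otimes s}\le\sum_{\emptyset\ne\mathcal J\subseteq\{1,\dots,J\}}\ \sum_{\omega\in\Omega}\ \prod_{j\in\mathcal J}|C_j|\,\nu_\omega. \tag{19}$$

We have $|U_j|\alpha_j=\rho\alpha_{j'}$. The sum (17) has at most $2^{n_j}$ terms, and each has more than $n_j/2$ factors $U_j$. Hence

$$|C_j|\,\alpha_j^{\otimes n_j}\le(2\sqrt\rho)^{n_j}(\alpha_j+\alpha_{j'})^{\otimes n_j}.$$

Since $2\sqrt\rho=2^{-10}$ and $n_{j'}\le4n_j$, the coefficient is at most $4^{-(n_j+n_{j'})}$.

Fix $\mathcal J$. For each $j\in\mathcal J$, merge the letters $j$ and $j'$ into one letter with measure $\alpha_j+\alpha_{j'}$. The term of $\omega$ in (19) is at most $\prod_{j\in\mathcal J}4^{-(n_j+n_{j'})}$ times the product measure of its merged word. Each merged word comes from at most $\prod_{j\in\mathcal J}2^{n_j+n_{j'}}$ words, and the measures of all merged words sum to $\nu^{\otimes s}$. It follows that

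$$|\phi|\le2^J\,2^{-s\min_j\varepsilon_j/2}.$$

This is at most $e^{-\beta s}$ for a suitable $\beta>0$ and all large $s$. ■

## Appendix C
## Proof of Theorem 2

Since $\mathbf h$ is not MS, there are finitely many points $\mathbf o_a$, with probabilities $\mu_a$, that violate (5). Let $\bar{\mathbf o}$ and $\bar{\mathbf p}$ be the means of $\mathbf o_a$ and $\mathbf h(\mathbf o_a)$. Set

$$V=\sum_a\mu_a\|\mathbf h(\mathbf o_a)-\bar{\mathbf p}\|^2>0,\qquad B=\max_a\|\mathbf o_a\|,\qquad\epsilon=V/2.$$

Only the classes with $\bar p_i>0$ will be used. For these, the probabilities $\mu_{a|i}=\mu_ah_i(\mathbf o_a)/\bar p_i$ satisfy

$$\sum_a\mu_{a|i}(\mathbf o_a-\bar{\mathbf o})=\mathbf 0. \tag{20}$$

Fix a positive integer $c$ and $\delta\in(0,1)$, both to be chosen at the end.

*1) A block that shows only its mean.* For even $q$, split $z_0\in\{\pm1\}^{kq}$ into $k$ groups of $q$ bits, and let $\mathbf g_0(z_0)\in\mathbb Z^k$ list their half-sums. We identify a law $\lambda$ of $\mathbf g_0$ with a density on the cube, by taking $z_0$ uniform given $\mathbf g_0$. All densities are relative to the uniform law. The point mass at zero has a density $\lambda_0$ which is even and at most $(2q)^{k/2}$.

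*Lemma 1:* Let $\lambda$ have mean zero and support in $[-D,D]^k$, and let $\sqrt q\ge\max(D,4km^2)$. There is a function $\xi$ with $|\xi|\le C_kD^2m^{2k+4}/q$ such that $\lambda-\lambda_0-\xi$ is orthogonal to all polynomials of degree at most $m$. The constant $C_k$ depends only on $k$.

*Proof:* Let $P$ be such a polynomial. Its conditional mean $\bar P(\mathbf g_0)$ is a polynomial of degree at most $m$. Let $X$ be the maximum of $|\bar P|$ on $[-\sqrt q,\sqrt q]^k$. Markov's inequality for polynomials bounds its first partial derivatives there by $m^2X/\sqrt q$, and its second partial derivatives by $m^4X/q$. Since $\lambda$ has mean zero, Taylor's formula gives

$$|E\{(\lambda-\lambda_0)P\}|\le k^2D^2m^4X/(2q).$$

The bound on the first derivatives also shows that $|\bar P|\ge X/2$ on a subcube of side $\sqrt q/(2km^2)$. This subcube contains at least $(\sqrt q/(4km^2))^k$ lattice points. By the binomial estimates behind (12), each has probability at least $(2e^4\sqrt q)^{-k}$. Hence $X\le C_k'm^{2k}E|P|$.

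Therefore $P\mapsto E\{(\lambda-\lambda_0)P\}$ has norm at most $C_kD^2m^{2k+4}/q$ on a subspace of $L^1$. The Hahn–Banach theorem provides $\xi$. ■

Choose $\Lambda\ge\sqrt k/\delta$. Let $\lambda_a$ be the law obtained by rounding each coordinate of $\Lambda(\mathbf o_a-\bar{\mathbf o})$ at random to an adjacent integer, preserving its mean. By (20), the mixture $\lambda^{(i)}=\sum_a\mu_{a|i}\lambda_a$ has mean zero. Its support satisfies the lemma with $D=2\Lambda B+1$.

*2) One copy.* Apply Theorem 3 with $2c$ in place of $c$, and put

$$t=s+1,\qquad m=ct,\qquad q=2s^{4r+8k+20},\qquad A=q^{3/4}.$$

Note that $m\le2cs$. For large $s$, Lemma 1 gives functions $\xi_i$ for the laws $\lambda^{(i)}$, with a common bound $\tau$. As $s\to\infty$,

$$A\tau\to0,\qquad A(2q)^{k/2}e^{-\beta s}\to0,\qquad \sqrt q\,s^r/A\to0. \tag{21}$$

Let $\varsigma=\pm1$ be the sign of $G(z)$, chosen arbitrarily where $G=0$. On pairs $(z_0,z)$, define

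$$f_a^*=A\theta(z)\lambda_a(\varsigma z_0)+\big[1-A\phi(z)\lambda_0(z_0)\big] \tag{22}$$

$$f_i=A\theta(z)\lambda^{(i)}(\varsigma z_0)+\big[1-A\phi(z)\lambda_0(z_0)-A\theta(z)\xi_i(\varsigma z_0)\big]. \tag{23}$$

By (21), both brackets lie in $[0,2]$ for large $s$. Since $E\{\phi\}=E\{\theta\}$ and $E\{\xi_i\}=0$, both functions are probability densities. Moreover,

$$f_i-1=A\theta(z)\,(\lambda^{(i)}-\lambda_0-\xi_i)(\varsigma z_0)+A\lambda_0(z_0)\,(\theta-\phi)(z).$$

For each fixed $z$, the first term is orthogonal to the polynomials of degree at most $m$. For each fixed $z_0$, so is the second. Hence $f_i$ is $m$-wise uniform.

We regard (22) and (23) as mixtures of two components. A draw from the first is a *hit*, and it has probability $\pi=AE\{\theta\}>0$. Define the polynomial map of degree at most $t$

$$\boldsymbol\Gamma(z_0,z)=\frac{\mathbf g_0(z_0)\,G(z)}{\Lambda R}.$$

On a hit, $\boldsymbol\Gamma=\mathbf g_0(\varsigma z_0)/\Lambda$. If the hit uses $\lambda_a$, this is within $\delta$ of $\mathbf o_a-\bar{\mathbf o}$. Under the uniform law, Theorem 3 and (21) give

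$$E\|\boldsymbol\Gamma\|\le\sqrt{kq}\;s^rE\{\theta\}=o(\pi). \tag{24}$$

*3) At most one hit among many copies.* Take $n_0=\lceil\pi^{-1}\log(1/\delta)\rceil$ copies of $(z_0,z)$, and write $\zeta$ for all their bits. Define a law $Q_i$ as follows: draw the copies in order from $f_i$ until the first hit, and draw the remaining ones uniformly. Define $Q_a^*$ in the same way from $f_a^*$. Put

$$\mathbf O(\zeta)=\bar{\mathbf o}+\sum_{\text{copies}}\boldsymbol\Gamma.$$

The law $Q_i$ is $m$-wise uniform. To see this, take a nonconstant monomial of degree at most $m$, and condition on everything before the last copy that it involves. That copy has density $f_i$ or $1$, so the conditional mean is zero.

Each copy, restricted to the event that it is not a hit, has density at most two. By (24), the sum of $\|\boldsymbol\Gamma\|$ over these copies has mean at most $2n_0\,o(\pi)$, which is at most $\delta$ for large $s$. There is at most one hit, and the probability of none is at most $\delta$. Since $\|\bar{\mathbf o}\|\le B$, we obtain

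$$E(\|\mathbf O\|-B)_+\le2\delta\quad\text{under each }Q_i\text{ and under the uniform law} \tag{25}$$

$$E\|\mathbf O-\mathbf o_a\|\le2(1+B)\delta\quad\text{under }Q_a^*. \tag{26}$$

The index $a$ affects $Q_a^*$ only at the hit. Thus $\sum_a\mu_{a|i}Q_a^*$ is the same sequential procedure run with $\sum_a\mu_{a|i}f_a^*$. One step of it differs from one step for $Q_i$ by at most $\pi\tau$ in $\ell_1$ distance, including the indicator of a hit. For large $s$,

$$\Big\|Q_i-\sum_a\mu_{a|i}Q_a^*\Big\|_1\le n_0\pi\tau\le\delta. \tag{27}$$

We now fix such an $s$. Everything constructed so far is independent of the number $n$ of variables.

*4) From clauses to samples.* Let $Q=\bigotimes_iQ_i$, which is $m$-wise uniform. A clause for $Q$ has one group of signed variables per class. Choose a dyadic probability vector $\bar{\mathbf p}'$ with the same support as $\bar{\mathbf p}$ and $\|\bar{\mathbf p}'-\bar{\mathbf p}\|_1\le\delta$.

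Given a clause, draw a class $i$ from $\bar{\mathbf p}'$ and keep only the $i$th group. Encode that group as a vector $\mathbf x$, in the same way for all classes. There is one coordinate for each set of at most $t$ positions and each choice of variables for those positions. It equals the product of the signs at those positions if the variables match, and zero otherwise. Thus $\mathbf x\in\{0,\pm1\}^N$ with $N=O(n^t)$.

If the clauses are uniform, the class is independent of $\mathbf x$.

Suppose instead that they are $Q^\delta$-planted, and let $\zeta$ be the values of the retained group under $\sigma$. Every monomial in $\zeta$ of degree at most $t$ is a linear function of $\mathbf x$, with coefficients depending on $\sigma$. Hence $\mathbf O(\zeta)=\mathbf W\mathbf x+\mathbf b$ for some weights. For fixed $\sigma$, knowing $\mathbf x$ is the same as knowing $\zeta$ and the variables. The variables are independent of $(\zeta,i)$, so $\mathbf p(\mathbf x)$ is the posterior given $\zeta$.

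Let $P$ be the law of $(\zeta,i)$. Define $P^*$ by drawing $a$ from $\mu$ and then, independently given $a$, drawing $i$ from $\mathbf h(\mathbf o_a)$ and $\zeta$ from $Q_a^*$. The change of prior, the noise, and (27) give $\|P-P^*\|_1\le4\delta$. Now

$$E\|\mathbf p-\mathbf h(\mathbf O)\|_1=\sum_{\zeta,i}\big|P(\zeta,i)-P(\zeta)h_i(\mathbf O(\zeta))\big|.$$

This expression changes by at most $8\delta$ when $P$ is replaced by $P^*$. Under $P^*$ the posterior is $E^*\{\mathbf h(\mathbf o_a)|\zeta\}$. Jensen's inequality therefore yields

$$E\|\mathbf p-\mathbf h(\mathbf O)\|_1\le8\delta+E^*\|\mathbf h(\mathbf o_a)-\mathbf h(\mathbf O)\|_1. \tag{28}$$

By (26) and the continuity of $\mathbf h$ at the points $\mathbf o_a$, the right side tends to zero with $\delta$, uniformly in $c$. So, for small $\delta$, (25) and (28) show that the problem has a $(B,\eta)$ fit. The same estimates give

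$$E\|\mathbf p\|^2\longrightarrow\sum_a\mu_a\|\mathbf h(\mathbf o_a)\|^2=\|\bar{\mathbf p}\|^2+V\qquad(\delta\to0). \tag{29}$$

*5) The test.* Suppose that an algorithm attains (4), with the time for learning and for evaluating $\mathbf f$ bounded by $O(N^e)$. Run it on the samples just constructed. Enforce this time bound, and substitute a fixed point of $S$ for any invalid output.

In the uniform case, every $\mathbf f$ satisfies

$$E\|\mathbf d-\mathbf f\|^2\ge1-\|\bar{\mathbf p}'\|^2.$$

In the planted case, with probability at least $3/4$,

$$E\|\mathbf d-\mathbf f\|^2=1-E\|\mathbf p\|^2+E\|\mathbf p-\mathbf f\|^2\le1-E\|\mathbf p\|^2+V/2$$

because $\|\mathbf p-\mathbf f\|^2\le\|\mathbf p-\mathbf f\|_1$. By (29), the second bound is below the first by at least $V/4$ when $\delta$ is small. Estimating the cost on a constant number of fresh samples then distinguishes the two cases with probability greater than $2/3$.

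The test takes polynomial time and uses $O(n^{et})$ clauses. For sufficiently large $c>e/\kappa$, this is fewer than $n^{\kappa m}$, contrary to Hypothesis 1. This proves 1).

For 2), a query about a sample becomes a query about a clause by averaging over the drawn class. The final cost estimate is one more query, after rescaling. An SQ learner with $O(N^e)$ queries of tolerance $N^{-e}$ would thus give a test with polynomially many queries of tolerance $\Omega(n^{-et})$. The law $Q^\delta$ is $m$-wise uniform, so for $c>2e$ this contradicts the result of [12] quoted in Section II. ■

## References

[1] J. Cid-Sueiro, J. I. Arribas, S. Urbán-Muñoz, and A. R. Figueiras-Vidal, "Cost functions to estimate *a posteriori* probabilities in multiclass problems," *IEEE Trans. Neural Networks*, vol. 10, no. 3, pp. 645–656, 1999.

[2] P. Auer, M. Herbster, and M. K. Warmuth, "Exponentially many local minima for single neurons," in *Advances in Neural Information Processing Systems*, vol. 8, 1996.

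[3] A. T. Kalai and R. Sastry, "The Isotron algorithm: High-dimensional isotonic regression," in *Proc. Conf. Learning Theory*, 2009.

[4] S. M. Kakade, A. T. Kalai, V. Kanade, and O. Shamir, "Efficient learning of generalized linear and single index models with isotonic regression," in *Advances in Neural Information Processing Systems*, vol. 24, 2011.

[5] A. Juditsky and A. Nemirovski, "Signal recovery by stochastic optimization," *Automation and Remote Control*, vol. 80, 2019.

[6] A. Gollakota, P. Gopalan, A. R. Klivans, and K. Stavropoulos, "Agnostically learning single-index models using omnipredictors," arXiv:2306.10615, 2023.

[7] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell, "Multicalibration as boosting for regression," arXiv:2301.13767, 2023.

[8] A. Daniely, "Complexity theoretic limitations on learning halfspaces," in *Proc. ACM Symp. Theory of Computing*, 2016.

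[9] A. Daniely and G. Vardi, "From local pseudorandom generators to hardness of learning," in *Proc. Conf. Learning Theory*, 2021.

[10] K.-C. Li, "Sliced inverse regression for dimension reduction," *J. Amer. Statist. Assoc.*, vol. 86, pp. 316–327, 1991.

[11] I. Diakonikolas, G. Iakovidis, D. M. Kane, and L. Ren, "Algorithms and SQ lower bounds for robustly learning real-valued multi-index models," arXiv:2505.21475, 2025.

[12] V. Feldman, W. Perkins, and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," *SIAM J. Comput.*, vol. 47, 2018. Statement numbers refer to arXiv:1311.4821.

[13] M. Kearns and Y. Mansour, "On the boosting ability of top-down decision tree learning algorithms," *J. Comput. Syst. Sci.*, vol. 58, pp. 109–128, 1999.

[14] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder, "Omnipredictors," in *Proc. Innovations in Theoretical Computer Science*, 2022.

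[15] M. Bun and J. Thaler, "Approximate degree in classical and quantum computing," *Found. Trends Theor. Comput. Sci.*, vol. 15, 2022.

[16] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, "Learning kernel-based halfspaces with the 0-1 loss," *SIAM J. Comput.*, vol. 40, pp. 1623–1646, 2011.
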